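\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym,times}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent{\bf Proof:}}{~$\dashv$\medskip}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\K{\mathbf{K}}
\def\KD{\mathbf{KD}}
\def\KT{\mathbf{KT}}
\def\KB{\mathbf{KB}}
\def\KDB{\mathbf{KDB}}
\def\KTB{\mathbf{KTB}}
\def\KG{\mathbf{KG}}
\def\KDG{\mathbf{KDG}}
\def\KTG{\mathbf{KTG}}
\def\Alt{\mathbf{Alt}}
\def\Log{\mathrm{Log}}
\def\dist{\mathrm{dist}}
\begin{document}
\title{About the unification type of modal logics\\ and the ends of their frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unifier of a formula in a normal modal logic is a substitution that turns the formula into a theorem.
The unification type of the logic measures how many unifiers are needed to obtain all the others as instances.
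In this paper, we relate the type of elementary (parameter-free) unification to the ends of periodic frames, that is, of connected, symmetric, locally finite frames with finitely many orbits.
We prove that the modal logic of a finitely generated group is unitary if the group is finite, finitary if it has two ends, and nullary otherwise.
We also prove that an arbitrary normal modal logic is nullary as soon as it is valid in a periodic frame with more than two ends, or in a one-ended periodic frame whose cycles are generated by cycles of bounded length.
In particular, $\KB$, $\KDB$, $\KTB$, $\KG$, $\KDG$ and $\KTG$ are nullary without parameters.
Finally, $\KB.\Alt_{n}$ is unitary for $n=1$, finitary for $n=2$ and nullary for $n\geq3$.
\end{abstract}

\section{Introduction}

To unify a formula $\varphi$ in a normal modal logic is to find a substitution $\sigma$ for which $\sigma(\varphi)$ is a theorem.
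Instances of unifiers are unifiers, so one would like to describe them all by an irredundant list of most general ones~\cite{BaaderGhilardi,Dzik}.
A logic is unitary when one unifier always suffices, and finitary when finitely many always suffice but one does not.
It is nullary when some unifiable formula has no irredundant list at all.
The problem comes in two versions.
In elementary unification, a substitution may replace every atom.
In unification with parameters, some atoms are fixed.
\\
\\
Ghilardi~\cite{Ghilardi} showed that $\K4$, $\mathbf{S}4$ and $\mathbf{GL}$ are finitary, and Je\v{r}\'abek~\cite{Jerabek} that $\K$ is nullary.
The logic $\Alt_{1}$ is nullary too~\cite{BalbianiTinchev}.
With the help of parameters, Je\v{r}\'abek's argument was carried over to $\KD$~\cite{BG17}, to $\KT$~\cite{Balbiani} and, by Balbiani and Gencer~\cite{BG19}, to $\KB$, $\KDB$ and $\KTB$.
In the last paper, which is our starting point, two parameters give a direction to paths in a symmetric frame.
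That paper leaves open the elementary types of its three logics, the types of the Church-Rosser logics $\KG$, $\KDG$ and $\KTG$, and the types of $\K+\Box^{k}\bot$ for $k\geq2$.
The latter have since been found to be finitary~\cite{BGRT,Lukashov}.
Behind the other cases lies a general question: once the parameters are taken away, which feature of the frames makes a logic nullary?
\\
\\
In this paper, we show that long paths are not enough, and that for frames with many symmetries the number of ends plays the leading role.
Call a frame periodic if it is connected, symmetric and locally finite, and has finitely many orbits under its automorphisms.
Our results, all for elementary unification, are the following.
\begin{itemize}
\item The logic of an infinite periodic frame is nullary if the frame does not have exactly two ends.
If the frame has more than two ends, or has one end and cycles generated by those of bounded length, then a single formula is nullary in {\it every} normal modal logic valid in it (Proposition~\ref{p:nullary}).
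These logics need not be symmetric or Kripke complete.
They include all normal sublogics of $\KTB$, hence $\KD$, $\KT$, $\KB$, $\KDB$, $\KTB$, $\KG$, $\KDG$ and $\KTG$ (Proposition~\ref{p:examples}).
\item The logic of a finitely generated group, with one modality for each generator and its inverse, is unitary if the group is finite, finitary if it has two ends, and nullary in all other cases (Proposition~\ref{p:groups}).
\item The logics $\KB.\Alt_{n}$, $\KDB.\Alt_{n}$ and $\KTB.\Alt_{n+1}$ are unitary for $n=1$, finitary for $n=2$ and nullary for $n\geq3$ (Proposition~\ref{p:alt}).
\end{itemize}
With parameters, $\KDB.\Alt_{2}$ and $\KTB.\Alt_{3}$ are nullary by the argument of~\cite{BG19}.
So the parameters in that argument cannot in general be eliminated.
We also show that a two-ended periodic frame which does not come from a group can have a nullary logic.
\\
\\
Several ideas are borrowed.
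Defeating a unifier of bounded degree by pasting two valuations comes from~\cite{Jerabek,BG19}.
On a group, substitutions are the block maps of symbolic dynamics, and our finitary constructions develop the classical way of extending block maps into one-dimensional mixing subshifts of finite type~\cite{Boyle}.
The closest work on that side is by Poirier and Salo~\cite{PoirierSalo}, who characterize the retracts of full shifts by means of homotopies with a local time parameter.
A time parameter of this kind appears in Lemma~\ref{l:extension}, together with a weak colouring in the style of Naor and Stockmeyer~\cite{NaorStockmeyer}.
Height functions, used in Lemma~\ref{l:height}, are a standard obstruction in tiling theory~\cite{Thurston}.
Our reference for modal logic is Blackburn {\it et al.}~\cite{BRV}.

\section{Syntax}

In this section, we fix the language.
\paragraph{Formulas}
Let $I$ be a nonempty finite set of indices.
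With $x$ ranging over a countably infinite set of {\it variables} and $a$ over $I$, {\it formulas} are given by
\begin{itemize}
\item $\varphi,\psi::=x\mid\bot\mid\neg\varphi\mid(\varphi\vee\psi)\mid\Box_{a}\varphi$.
\end{itemize}
We write $\Box\varphi$ for $\bigwedge_{a\in I}\Box_{a}\varphi$ and $\Box^{\leq n}\varphi$ for $\bigwedge_{i\leq n}\Box^{i}\varphi$.
The dual connectives are $\Diamond_{a}$, $\Diamond$ and $\Diamond^{\leq n}$.
The {\it degree} of a formula is its greatest number of nested boxes.
By a {\it logic} we mean a normal modal logic in this language.
Parameters occur only in Proposition~\ref{p:parameters}.
\paragraph{Substitutions}
A {\it substitution} assigns formulas to the members of a finite set of variables, called its {\it domain}.
The {\it variables of} a substitution are those occurring in these formulas, and its {\it degree} is the greatest of their degrees.

\section{Semantics}

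In this section, we introduce periodic frames and show that they can be recognized locally once their states are given names.
\paragraph{Frames and models}
A {\it frame} is a structure $F=(W,(R_{a})_{a\in I})$ in which $W$ is a nonempty set of {\it states} and each $R_{a}$ is a binary relation on $W$.
A {\it valuation} of a finite set $\bar{x}$ of variables is a map $V:W\to2^{\bar{x}}$.
Models, truth and validity are as usual, and $\Log(F)$ is the set of formulas valid in $F$.
Let $B_{n}(w)$ be the set of states that can be reached from $w$ in at most $n$ steps along $\bigcup_{a}R_{a}$, and let $B_{n}(Z)=\bigcup_{w\in Z}B_{n}(w)$.
In a given frame, the truth at $w$ of a formula of degree at most $n$ depends only on the valuation on $B_{n}(w)$.
\paragraph{Labellings}
A {\it labelling} of a frame is a map from its states to a finite set.
For states of labelled frames, $w\equiv_{0}w'$ means that the labels are equal.
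We put $w\equiv_{n+1}w'$ if the labels are equal and, for each $a$, the same $\equiv_{n}$-classes occur among the $R_{a}$-successors of $w$ and of $w'$.
When needed, we display the labellings, as in $(\nu,w)\equiv_{n}(\nu',w')$.
The $\equiv_{n}$-classes are called {\it $n$-types}.
The following facts are standard~\cite[Chapter~2]{BRV}.
\begin{itemize}
\item[(E1)] For a given set of labels, there are finitely many $n$-types. If the labels are defined by formulas, so are the $n$-types. If the labelling is a valuation, the $n$-type decides all formulas of degree at most $n$.
\item[(E2)] In a given frame, the $n$-type of $w$ depends only on the labels in $B_{n}(w)$. Applying one function to all labels preserves $\equiv_{n}$.
\item[(E3)] If $w\equiv_{n}w'$, $i\leq n$ and $u\in B_{i}(w)$ then $u\equiv_{n-i}u'$ for some $u'\in B_{i}(w')$.
\end{itemize}
\paragraph{Periodic frames}
We shall say that $F$ is {\it symmetric} if $\bigcup_{a}R_{a}$ is symmetric.
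Such a frame is regarded as a graph in which distinct related states are adjacent, and $\dist$ denotes the distance in that graph.
We shall say that $F$ is {\it periodic} if it is symmetric and connected, each state has finitely many neighbours, and the automorphism group of $F$ has finitely many orbits on $W$.
In that case, the balls of any given radius have bounded size, and there is $\kappa\in\N$ such that every ball of radius $\kappa$ meets every orbit.
By greedy colouring, for each $n$ there is a labelling that is injective on all balls of radius $n$.

The {\it number of ends} of a periodic frame is the supremum, over finite $S\subseteq W$, of the number of infinite components of $W\setminus S$.
It is $0$ exactly when the frame is finite.
A {\it circulation} is a finitely supported antisymmetric integer function on oriented edges whose sum over the edges leaving any state is $0$.
Every closed walk determines a circulation, and every circulation is a sum of oriented simple cycles lying in its support.
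We shall say that $F$ {\it has short cycles} if, for some $k$, the group of circulations is generated by the closed walks of length at most $k$.

Here are our main examples.
\begin{itemize}
\item Let $G$ be a group with a finite generating set $I$ closed under inverses. Its {\it Cayley frame} $F_{G}$ has the states $g\in G$, and $ga$ is the only $R_{a}$-successor of $g$. The group acts on it by left multiplication. The ends of $G$ are those of $F_{G}$. If $G$ is finitely presented then $F_{G}$ has short cycles.
\item $T_{n}$ is the unimodal frame given by adjacency in the $n$-regular tree, and $T_{n}^{\circ}$ is its reflexive closure. The {\it lines} $T_{2}$ and $T_{2}^{\circ}$, whose states we identify with the integers, have two ends. For $n\geq3$, there are infinitely many ends.
\end{itemize}

\begin{lemma}\label{l:rigid}
Let $F$ be periodic.
For all $r\in\N$, there is $r^{*}\geq r$ with the following property.
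If $\nu,\nu'$ are labellings of $F$, $\nu$ is injective on $B_{r^{*}}(v)$ and $(\nu',w)\equiv_{r^{*}}(\nu,v)$, then some automorphism $g$ satisfies $g(w)=v$ and $\nu'=\nu\circ g$ on $B_{r}(w)$.
\end{lemma}
\begin{proof}
We first show that a map $h:W\to W$ satisfying $h(R_{a}(u))=R_{a}(h(u))$ for all $a$ and $u$ is an automorphism.
It maps each $B_{n}(u)$ onto $B_{n}(h(u))$, so it is surjective.
Let $u\neq u'$ and $n=\kappa+\dist(u,u')$.
Choose $v_{0}\in B_{\kappa}(h(u))$ such that $B_{n}(v_{0})$ has the greatest size among all balls of radius $n$.
Choose $u_{0}\in B_{\kappa}(u)$ with $h(u_{0})=v_{0}$.
Since $h$ maps $B_{n}(u_{0})$ onto $B_{n}(v_{0})$, it is injective on $B_{n}(u_{0})$, which contains $u$ and $u'$.
Hence, $h$ is bijective, and it is an automorphism.

Now suppose $\nu$ is injective on $B_{n}(v)$ and $(\nu',w)\equiv_{n}(\nu,v)$.
By (E3), there is a unique map $h_{n}:B_{n}(w)\to B_{n}(v)$ with $\nu'=\nu\circ h_{n}$.
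Moreover, for $u\in B_{i}(w)$ with $i\leq n$, we have $h_{n}(u)\in B_{i}(v)$ and $u\equiv_{n-i}h_{n}(u)$.
Thus, $h_{n}(R_{a}(u))=R_{a}(h_{n}(u))$ whenever $\dist(w,u)<n$.

If the lemma fails for $r$, then for each $n\geq r$ there is such a map $h_{n}$ that agrees with no automorphism on $B_{r}(w)$.
There are finitely many orbits, so we may assume that $v$ and $w$ are the same for infinitely many $n$.
By K\"onig's lemma, a subsequence of these maps converges pointwise.
The limit is an automorphism by the first paragraph, and it agrees on $B_{r}(w)$ with some $h_{n}$: a contradiction.
\end{proof}

\section{Unification}

In this section, we define the unification types and collect some simple facts.
\paragraph{Unifiers}
Let $L$ be a logic.
A {\it unifier} of $\varphi$ is a substitution $\sigma$, whose domain is the set of variables of $\varphi$, such that $\sigma(\varphi)\in L$.
For unifiers $\sigma,\tau$ of $\varphi$, we write $\sigma\preceq\tau$, and say that $\sigma$ is {\it more general} than $\tau$, if some substitution $\upsilon$ satisfies $(\upsilon(\sigma(x))\leftrightarrow\tau(x))\in L$ for all variables $x$ of $\varphi$.\footnote{Thus, as is usual since~\cite{Ghilardi}, unifiers are compared on the variables of the problem and may introduce new variables. On the variant in which they are compared on all variables, see~\cite{BaaderFG}.}

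On a frame $F$, a substitution $\sigma$ induces a map $\hat{\sigma}$ on valuations: $\hat{\sigma}(V)$ makes $x$ true where $V$ makes $\sigma(x)$ true.
A {\it solution} of $\varphi$ is a valuation making $\varphi$ true everywhere.
If $L\subseteq\Log(F)$, then unifiers induce maps whose values are solutions, and $\sigma\preceq\tau$ implies $\hat{\tau}=\hat{\sigma}\circ\hat{\upsilon}$ for some $\upsilon$.
If $L=\Log(F)$, both converses hold as well.
\paragraph{Unification types}
A set of unifiers of $\varphi$ is {\it complete} if for each unifier of $\varphi$ it has a more general member.
It is {\it minimal} if distinct members are incomparable.
A unifiable formula is {\it nullary} if it has no minimal complete set of unifiers.
We shall say that $L$ is
\begin{itemize}
\item {\it nullary} if some formula is nullary in $L$,
\item {\it unitary} if every unifiable formula has a complete set with one member,
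\item {\it finitary} if it is not unitary and every unifiable formula has a finite complete set.
\end{itemize}
A unifier $\theta$ is {\it maximal} if $\theta\preceq\rho$ for all unifiers $\rho\preceq\theta$.

\begin{lemma}\label{l:maximal}
If $\zeta$ is a unifier of $\varphi$ and $\varphi$ is not nullary, then $\varphi$ has a maximal unifier $\theta\preceq\zeta$.
\end{lemma}
\begin{proof}
Take $\theta\preceq\zeta$ in a minimal complete set.
If $\rho\preceq\theta$, some member $\theta'$ of that set satisfies $\theta'\preceq\rho$.
By minimality, $\theta'=\theta$.
\end{proof}

\begin{lemma}\label{l:unitary}
\begin{enumerate}
\item The logic of a class of connected symmetric frames of diameter at most $n$ is unitary.
\item No logic valid in an infinite periodic frame is unitary.
\end{enumerate}
\end{lemma}
\begin{proof}
$(1)$: This is the usual argument for $\mathbf{S}5$~\cite{BaaderGhilardi}.
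Given a unifier $\sigma$ of $\varphi$, put $\theta(x)=(\Box^{\leq n}\varphi\wedge x)\vee(\neg\Box^{\leq n}\varphi\wedge\sigma(x))$.
Since $\Box^{\leq n}\varphi$ is true everywhere or nowhere, $\theta$ is a unifier.
For each unifier $\tau$, the formula $\tau(\theta(x))$ is equivalent to $\tau(x)$.
\\
$(2)$: On the frame, the solutions of $x\to\Box x$ are constant.
A unifier $\theta$ more general than both $x\mapsto\top$ and $x\mapsto\bot$ makes $\theta(x)$ true everywhere under one valuation and false everywhere under another.
Use these two valuations on two disjoint balls whose radius is the degree of $\theta$.
Then $\theta(x)$ is not constant: a contradiction.
\end{proof}

\section{Playing with configurations}\label{s:conf}

In this section, we find local constraints whose finite solutions cannot all be produced by one local rule.
Here and in Section~\ref{s:nullary},
\begin{center}
\fbox{$F=(W,(R_{a})_{a\in I})$ is an infinite periodic frame.}
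\end{center}
Let $A$ be a finite set of {\it symbols} containing $0$.
A {\it configuration} is a map $\xi:W\to A$.
Its {\it support} is the set of states where it is not $0$, and $\bar{0}$ is the configuration with empty support.
A {\it constraint of radius $r$} is a set $X$ of configurations such that
\begin{itemize}
\item $\bar{0}\in X$,
\item $X$ is closed under composition with automorphisms of $F$,
\item $X$ contains every configuration that agrees, on each ball of radius $r$, with some member of $X$.
\end{itemize}
A member of $X$ is {\it reachable} if it can be obtained from $\bar{0}$ in finitely many steps, each changing one state, without leaving $X$.

For a finite set $C$, a map $\Theta:C^{W}\to X$ is {\it local, of radius $d$}, if $\Theta(y)(w)$ depends only on $w$ and the restriction of $y$ to $B_{d}(w)$.
It {\it produces} $\xi$ if there are inputs $y_{0}$ and $y$, differing at finitely many states, with $\Theta(y_{0})=\bar{0}$ and $\Theta(y)=\xi$.
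We shall say that $X$ is
\begin{itemize}
\item an {\it obstruction} if no local map into $X$ produces all members of $X$ with finite support,
\item a {\it strong obstruction} if no local map into $X$ produces all reachable members of $X$.
\end{itemize}
Strong obstructions are obstructions.

\begin{lemma}\label{l:ends}
If $F$ has more than two ends then it has a strong obstruction.
\end{lemma}
\begin{proof}
Choose a finite connected set $S$ whose complement has at least three infinite components.
By adding the finite components to $S$, we may assume that all components are infinite.
Call the images of $S$ under automorphisms {\it cuts}, and call the components of the complement of a cut its {\it sides}.
Let $\delta$ be the diameter of $S$ and $k=2(\kappa+\delta)+1$.

For each side $H$ of a cut $S'$, the set $H\cap B_{k}(S')$ contains a cut.
Indeed, $H$ contains a state $u$ at distance $\kappa+\delta+1$ from $S'$.
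Some cut meets $B_{\kappa}(u)$, and it lies in $B_{\kappa+\delta}(u)\subseteq H\cap B_{k}(S')$.

Take $A=\{0,1\}$ and identify configurations with their supports.
Let $X$ consist of the sets $Z$ such that, for every cut $S'$ disjoint from $Z$, at most one side of $S'$ meets $Z\cap B_{k}(S')$.
This is a constraint of radius $k+\delta$.
It contains all connected sets, so all balls are reachable.

Suppose a local map $\Theta$ into $X$, of radius $d$, produces all balls.
Let $o\in S$ and $n=\delta+2d+1$, and take inputs with $\Theta(y_{0})=\emptyset$ and $\Theta(y)=B_{n}(o)$.
Apply $\Theta$ to the input equal to $y_{0}$ on $B_{\delta+d}(o)$ and to $y$ elsewhere.
The result $Z\in X$ is disjoint from $S$ and contains all states at distance $n$ from $o$.
Hence, the component of $o$ in $W\setminus Z$ is finite.

We now construct cuts $S_{0}=S,S_{1},\ldots$ inside that component.
Given $S_{i}$, at most one of its sides meets $Z\cap B_{k}(S_{i})$ and, if $i>0$, exactly one meets $S_{i-1}$.
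Let $H_{i}$ be another side, and choose a cut $S_{i+1}\subseteq H_{i}\cap B_{k}(S_{i})$.
Both $S_{i+1}$ and a shortest path from $S_{i+1}$ to $S_{i}$ avoid $Z$, so the construction stays in the component.
The set $S_{i+1}\cup H_{i+1}$ is connected and disjoint from $S_{i}$, so it lies in $H_{i}$.
Thus, $S_{j}\subseteq H_{i}$ for all $j>i$, and the cuts are pairwise disjoint.
Consequently, the component is infinite: a contradiction.
\end{proof}

\begin{lemma}\label{l:height}
If $F$ has one end and has short cycles then it has a strong obstruction.
\end{lemma}
\begin{proof}
Let the closed walks of length at most $k$ generate the circulations.
Take $A=\Z/3\Z$.
For adjacent $u,v$, let $\partial\xi(u,v)$ be the member of $\{-1,0,1\}$ congruent to $\xi(v)-\xi(u)$.
Let $X$ be the constraint requiring that the integer sum of $\partial\xi$ along every closed walk of length at most $k$ be $0$.
For $\xi\in X$, the sum is then $0$ along every closed walk.
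Hence, $X$ consists of the reductions modulo $3$ of the {\it height functions}, that is, of the maps $h:W\to\Z$ that change by at most $1$ along each edge.
The reduction of a nonnegative height function with finite support is reachable, because lowering one greatest value by $1$ leaves a height function.

Since $F$ has arbitrarily long geodesics and finitely many orbits, K\"onig's lemma gives states $(w_{i})_{i\in\Z}$ with $\dist(w_{i},w_{j})=|i-j|$.
Suppose a local map $\Theta$ into $X$, of radius $d$, produces all reachable configurations.
Let $n=4d+3$, let $\xi$ be the reduction of $u\mapsto\max(0,n-\dist(w_{0},u))$, and take inputs with $\Theta(y_{0})=\bar{0}$ and $\Theta(y)=\xi$.
Put $P=\{w_{0},\ldots,w_{n}\}$.

Apply $\Theta$ to the input equal to $y$ on $B_{d}(P)$ and to $y_{0}$ elsewhere.
The result agrees with $\xi$ on $P$, is $0$ outside $B_{2d}(P)$, and is the reduction of a height function $h$.
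Thus, $h(w_{0})-h(w_{n})=n$, and $h$ is constant on each component of $W\setminus B_{2d}(P)$.
The states $w_{-2d-1}$ and $w_{n+2d+1}$ lie in infinite components of that set, and there is only one such component.
Consequently, $h(w_{-2d-1})=h(w_{n+2d+1})$ and $n\leq2(2d+1)$: a contradiction.
\end{proof}

\begin{lemma}\label{l:flow}
If $F$ does not have short cycles then it has an obstruction.
\end{lemma}
\begin{proof}
Let $\mu:W\to M$ be a labelling injective on all balls of radius $1$, and take $A=\{0\}\cup M^{2}$.
A configuration $\xi$ draws an arrow from $u$ to an adjacent state $v$ when $\xi(u)$ and $\xi(v)$ are pairs and the second entry of $\xi(u)$ is the first entry of $\xi(v)$.
Let $X$ be the constraint requiring that as many arrows enter each state as leave it.
The arrows of a finitely supported $\xi\in X$ add up to a circulation $[\xi]$.
Every oriented simple cycle $(u_{i})_{i\in\Z/l\Z}$ arises in this way: put $\xi(u_{i})=(\mu(u_{i}),\mu(u_{i+1}))$, and $0$ elsewhere.

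Suppose a local map $\Theta$ into $X$, of radius $d$, produces all these configurations.
Given one of them, $\xi$, take inputs $y_{0},\ldots,y_{n}$ such that $\Theta(y_{0})=\bar{0}$, $\Theta(y_{n})=\xi$ and consecutive inputs differ at one state.
Each $\Theta(y_{i})$ has finite support, and
$$[\xi]=\sum_{i<n}\bigl([\Theta(y_{i+1})]-[\Theta(y_{i})]\bigr).$$
Each summand is a circulation within a ball of radius $d+1$.
So it is a sum of simple cycles of length at most $\max_{w}|B_{d+1}(w)|$.
Hence, $F$ has short cycles: a contradiction.
\end{proof}

\section{About nullariness}\label{s:nullary}

In this section, we turn an obstruction into a nullary formula.
Throughout,
\begin{center}
\fbox{$X\subseteq A^{W}$ is a constraint of radius $r\geq1$.}
\end{center}
Using Lemma~\ref{l:rigid}, let $e=(2r)^{*}$ and $f=(2e)^{*}$.
Fix a labelling $\nu:W\to N$ that is injective on all balls of radius $f$.
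Let $\Lambda=N\times A\times\{0,1\}^{2}$.
The three entries of a member of $\Lambda$ are its {\it name}, its {\it symbol} and its {\it tag}.

Take a variable $x_{\lambda}$ for each $\lambda\in\Lambda$.
In any model, a state has the {\it label} $\lambda$ if $x_{\lambda}$ is the only one of these variables true at it.
A state with no such label is {\it blank}.
A state is {\it active} if it has a label whose symbol is not $0$.
By (E1), there is a formula $\varphi_{X}$ which is true at a state $w$ of an arbitrary model exactly when $w$ is not active or both of the following hold.
\begin{itemize}
\item[(i)] No state of $B_{f}(w)$ is blank and, with respect to names, $w$ has the $f$-type of some state of $(F,\nu)$.
\item[(ii)] At least one of the following holds:
\begin{itemize}
\item[(a)] two states of $B_{2e}(w)$ have the same name and different labels,
\item[(b)] with respect to names and symbols, $w$ has the $e$-type of some state of $(F,\nu,\xi)$, for some $\xi\in X$.
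\end{itemize}
\end{itemize}
The substitution $\zeta$ sending every $x_{\lambda}$ to $\bot$ is a unifier of $\varphi_{X}$ in every logic.
Condition (a) will let us satisfy $\varphi_{X}$ in frames that only resemble $F$.
In $F$ itself, it is never available, as the next proof shows.

The {\it configuration of} a valuation on $F$ gives each labelled state its symbol and each blank state the symbol $0$.

\begin{lemma}\label{l:sound}
The configuration of a solution of $\varphi_{X}$ on $F$ belongs to $X$.
\end{lemma}
\begin{proof}
Consider a ball of radius $r$.
If it has no active state, the configuration agrees on it with $\bar{0}$.
Otherwise, it is contained in $B_{2r}(w)$ for an active $w$.
By (i) and Lemma~\ref{l:rigid}, the states of $B_{2e}(w)$ have pairwise distinct names.
Hence, (a) fails and (b) holds for some $\xi\in X$.
By Lemma~\ref{l:rigid} applied to the labelling $(\nu,\xi)$, the configuration agrees on $B_{2r}(w)$ with $\xi\circ g\in X$ for some automorphism $g$.
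\end{proof}

Thus, a unifier $\sigma$ of $\varphi_{X}$ in a logic $L\subseteq\Log(F)$ gives a local map $\Theta_{\sigma}$ into $X$, which sends a valuation $V$ on $F$ to the configuration of $\hat{\sigma}(V)$.

\begin{lemma}\label{l:extension}
Let $L\subseteq\Log(F)$ be a logic, $\theta\preceq\zeta$ a unifier of $\varphi_{X}$ in $L$, and $\xi$ a member of $X$ with finite support.
Suppose $\xi$ is reachable, or $L=\Log(F)$.
Then $\varphi_{X}$ has a unifier $\rho\preceq\theta$ in $L$ such that $\Theta_{\rho}$ produces $\xi$.
\end{lemma}
\begin{proof}
In each case we choose a finite set $D\subseteq W$ containing the support of $\xi$.
The {\it addresses} are the members of the disjoint union of $D$ and $N$.
Put $\alpha(v)=v$ for $v\in D$ and $\alpha(v)=\nu(v)$ for $v\notin D$.
The address $\alpha(v)$ determines $\nu(v)$, and it determines $\eta(v)$ for every configuration $\eta$ with support in $D$.
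Accordingly, we write $\nu(q)$ and $\eta(q)$ for an address $q$, with $\nu(q)=q$ and $\eta(q)=0$ when $q\in N$.

Take a new variable $y_{q}$ for each address $q$.
A state of a model {\it has the address} $q$ if $y_{q}$ is the only new variable true at it.
A state is {\it vacant} if it is blank when each $x_{\lambda}$ is read as $\theta(x_{\lambda})$.
We will define, by formulas, a set of {\it selected} states and a new label for each of them.
Every selected state will be vacant and will have an address.
The formula $\rho(x_{\lambda})$ says: the state is selected and its new label is $\lambda$, or it is not selected and $\theta(x_{\lambda})$ holds.

Three observations apply to both cases.
\begin{itemize}
\item Replacing all new variables by $\bot$ leaves no state selected. Hence, $\theta$ is an instance of $\rho$.
\item Suppose $\theta(\varphi_{X})$ is true at an unselected state $w$. If $w$ is active then, by (i), no state of $B_{f}(w)$ is vacant, so no label in $B_{f}(w)$ changes. Hence, $\rho(\varphi_{X})$ is true at $w$. We only need to check selected active states.
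\item Since $\theta\preceq\zeta$, some valuation $V_{0}$ of the variables of $\theta$ makes all states of $F$ vacant. Extended by making the new variables false, it is sent by $\Theta_{\rho}$ to $\bar{0}$. To produce $\xi$, it suffices to obtain $\xi$ from $V_{0}$ by giving addresses to finitely many states.
\end{itemize}

\noindent{\bf ---~Case ``$\xi$ is reachable'':}
Let $\xi_{0}=\bar{0},\ldots,\xi_{T}=\xi$ be members of $X$ such that consecutive terms differ at one state at most.
By repeating terms, we may assume that at most one change occurs within any $2e+1$ consecutive terms.
Let $D$ be the union of their supports.

In an arbitrary model, select the vacant states which, with respect to addresses, have the $f$-type of some state of $(F,\alpha)$.
The {\it time} $t(w)$ of a state is the greatest $i\leq T$ such that $i=0$ or all states of $B_{f+i}(w)$ are selected.
Clearly,
\begin{equation}\label{e:time}
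u\in B_{n}(w)\quad\mbox{implies}\quad t(u)\geq t(w)-n.
\end{equation}
A selected state $w$ with address $q$ receives the name $\nu(q)$ and the symbol $\xi_{t(w)}(q)$.

To define its tag, consider selected states $w,u$ with the same name and with $u\in B_{2e}(w)$.
Write $w\uparrow u$ if $t(u)>t(w)$, and $w\downarrow u$ if $t(u)<t(w)$.
Chains for either relation have length at most $T$.
The tag of $w$ consists of the parities of the greatest lengths of an $\uparrow$-chain and of a $\downarrow$-chain starting at $w$.
There are finitely many names and times, so all these notions are expressed by formulas.

We claim that (i) and (ii) hold at every selected active state $w$ of every model.
Since $\xi_{0}=\bar{0}$, we have $t(w)>0$.
So all states of $B_{f}(w)$ are selected, and (i) follows by (E2).
Suppose (a) fails.
If $w$ had an $\uparrow$-successor, the next state on a longest $\uparrow$-chain from $w$ would have the same name as $w$ and a different tag.
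The same goes for $\downarrow$.
Hence, all states of $B_{2e}(w)$ with the name of $w$ have the time $t(w)$.

Let $v\in W$ be such that $w\equiv_{f}(\alpha,v)$ with respect to addresses, and let $u\in B_{e}(w)$.
Since $f\geq2e$, (E3) gives $v'\in B_{e}(v)$ with $u\equiv_{e}(\alpha,v')$.
Since $F$ is symmetric, $v\in B_{e}(v')$.
By (E3) again, some $w'\in B_{e}(u)\subseteq B_{2e}(w)$ has the address of $w$.
Thus, $t(w')=t(w)$.
Applying (\ref{e:time}) from $w$ to $u$ and from $u$ to $w'$, we obtain $|t(u)-t(w)|\leq e$.

Consequently, there are $\eta,\eta'\in X$, with supports in $D$ and differing at most at one state $p\in D$, such that $\xi_{t(u)}\in\{\eta,\eta'\}$ for all $u\in B_{e}(w)$.
The states of $B_{e}(w)$ with address $p$ have the same name.
As (a) fails, they have the same symbol.
So, after exchanging $\eta$ and $\eta'$ if necessary, every state of $B_{e}(w)$ with address $q$ has the symbol $\eta(q)$.
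By (E2), (b) holds, which proves the claim.

It follows that $\rho(\varphi_{X})$ is true everywhere in the canonical model of $L$, so $\rho$ is a unifier.
Finally, in $F$, extend $V_{0}$ by giving the address $\alpha(v)$ to each $v\in B_{2f+T}(D)$.
All states of $D$ are then selected and have the time $T$, and the resulting configuration is $\xi$.
\\
{\bf ---~Case ``$L=\Log(F)$'':}
Let the support of $\xi$ lie in $B_{n}(o)$, let $k=(n+f)^{*}$ and let $D=B_{k}(o)$.
Select all vacant states that have an address.
Call $c$ a {\it centre} if $c\equiv_{k}(\alpha,o)$ with respect to addresses and all states of $B_{n+f}(c)$ are vacant.
A selected state $w$ with address $q$ receives the name $\nu(q)$ and the tag $(0,0)$.
Its symbol is $\xi(q)$ if $B_{n}(w)$ contains a centre, and $0$ otherwise.

It suffices to consider models based on $F$.
A selected active state $w$ lies in $B_{n}(c)$ for some centre $c$.
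By Lemma~\ref{l:rigid}, the addresses on $B_{n+f}(c)$ are given by $\alpha\circ g$ for an automorphism $g$ with $g(c)=o$.
Since $\xi\circ g$ is $0$ outside $B_{n}(c)$, the names and symbols on $B_{n+f}(c)\supseteq B_{f}(w)$ are given by $\nu\circ g$ and $\xi\circ g$.
Hence, (i) and (b) hold at $w$, and $\rho$ is a unifier.
Finally, extend $V_{0}$ by giving the address $\alpha(v)$ to each $v\in D$.
Then $o$ is a centre, and the resulting configuration is $\xi$.
\end{proof}

\begin{proposition}\label{p:nullary}
Let $F$ be an infinite periodic frame whose number of ends is not two.
\begin{enumerate}
\item $\Log(F)$ is nullary.
\item If $F$ has more than two ends, or has short cycles, then there is a formula which is nullary in every logic $L\subseteq\Log(F)$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemmas~\ref{l:ends}--\ref{l:flow}, $F$ has an obstruction $X$, which can be taken strong under the hypothesis of $(2)$.
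Let $L=\Log(F)$ for $(1)$, and let $L\subseteq\Log(F)$ be arbitrary for $(2)$.
Suppose $\varphi_{X}$ is not nullary in $L$.
By Lemma~\ref{l:maximal}, it has a maximal unifier $\theta\preceq\zeta$.

Let $\xi\in X$ have finite support and, for $(2)$, be reachable.
Lemma~\ref{l:extension} gives a unifier $\rho\preceq\theta$ such that $\Theta_{\rho}$ produces $\xi$.
By maximality, $\theta\preceq\rho$, so $\Theta_{\rho}=\Theta_{\theta}\circ\hat{\upsilon}$ for some substitution $\upsilon$.
As balls are finite, $\hat{\upsilon}$ sends two valuations that differ at finitely many states to two such valuations.
Hence, $\Theta_{\theta}$ produces $\xi$.
Since $\xi$ was arbitrary, this contradicts the choice of $X$.
\end{proof}

\section{About finitariness}

In this section, we construct finite complete sets of unifiers for two-ended groups and for the two lines.
The idea is to keep a valuation on the long stretches where it behaves well, and to close off each stretch within a bounded distance.

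Let $F$ be one of these frames and $\varphi$ a formula with variables $\bar{x}$.
For $c\in2^{\bar{x}}$, let $X_{c}$ be the set of solutions of $\varphi$ that take the value $c$ outside a finite set.
The automorphisms of $F$ act transitively.
Hence, for each unifier $\tau$, the map $\hat{\tau}$ sends the everywhere false valuation to a constant solution.
If its value is $c$, we call $\tau$ a {\it $c$-unifier}.
To obtain a finite complete set, it suffices to find, for each constant solution $c$, one unifier more general than all $c$-unifiers.

\begin{lemma}\label{l:group}
If $G$ has two ends then every formula unifiable in $\Log(F_{G})$ has a finite complete set of unifiers.
\end{lemma}
\begin{proof}
A finitely generated group with two ends has a finite normal subgroup $H$ such that $G/H$ is infinite cyclic or infinite dihedral~\cite{ScottWall}.
Both groups have a line as a Cayley graph.
So there is a surjection $\pi:G\to\Z$, whose fibres are the cosets of $H$, such that left multiplication induces a simply transitive action of $G/H$ on $\Z$ by isometries.
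Call the fibres {\it slices}, and write $G[i,j]$ for $\pi^{-1}(\{i,\ldots,j\})$.

A {\it block map} is a map between sets of valuations whose value at $g$ is a fixed function of the input values at $gu$, for $u$ in a fixed finite set.
Equivalently, it commutes with the action of $G$, and its values on a slice depend only on the slices within a fixed distance.
The formula $\Box_{a_{1}}\cdots\Box_{a_{k}}y$ reads $y$ at $ga_{1}\cdots a_{k}$.
Hence, the block maps are exactly the maps induced by substitutions.

Fix a constant solution $c$.
Choose $m$ such that the truth of $\varphi$ on the slice $i$ depends only on $G[i-m,i+m]$.
Let $Q=\{0,\ldots,2^{|H|}-1\}$, a set that can be coded by $|H|$ new variables.
A {\it window at $i$} is a map $P:G[i-m,i+m]\to2^{\bar{x}}\times Q$.
The group $G$ acts on windows with finitely many orbits.
An element stabilizing a window at $i$ fixes $i$, so it belongs to $H$.

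Call $P$ {\it closable} if its first component extends to a member $E(P)$ of $X_{c}$ that is invariant under the stabilizer of $P$.
By choosing $E(P)$ for one window in each closable orbit, we can arrange that $E(gP)=gE(P)$ for all $g\in G$.
Then there is $l\geq m$ such that, for all closable windows $P$ at $i$, the valuation $E(P)$ has the value $c$ outside $G[i-l,i+l]$.

We now define a block map $\Theta$ on inputs $z:G\to2^{\bar{x}}\times Q$.
Let $V$ be the first component of $z$ and $P_{i}$ its window at $i$.
Call $i$ {\it good} if $P_{i}$ is closable, and {\it deep} if all integers within distance $l+m$ of $i$ are good.
Let $J=[i,j]$ be a maximal interval of deep integers; clauses concerning an infinite endpoint are to be omitted.
Let $V_{J}$ be equal to $V$ on $G[i,j]$, to $E(P_{i})$ on the slices below $i$, and to $E(P_{j})$ on the slices above $j$.
Then $V_{J}$ agrees with $V$ on $G[i-m,j+m]$, with $E(P_{i})$ on all slices up to $i+m$, and with $E(P_{j})$ on all slices from $j-m$ on.
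Since $V$ makes $\varphi$ true on good slices, $V_{J}$ is a solution.
It has the value $c$ outside $G[i-l,j+l]$.

Between two maximal deep intervals there is an integer that is not good, and it is at distance more than $l+m$ from both.
Hence, the enlarged intervals $[i-l,j+l]$ are at distance more than $2m$ from one another.
Let $\Theta(z)$ be $V_{J}$ over the enlargement of each $J$, and $c$ elsewhere.
On any $2m+1$ consecutive slices, it agrees with some $V_{J}$ or with the constant $c$.
So it is a solution.
Its values on a slice are determined by the nearest deep integer within distance $l$, if there is one, and by the window at that integer.
The construction commutes with the action of $G$.
Thus, $\Theta=\hat{\theta}$ for a unifier $\theta$.
Moreover, $\Theta(z)=V$ when all integers are good.

Let $\tau$ be a $c$-unifier, and let the values of $\hat{\tau}$ on a slice depend only on the slices within distance $d$.
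Put $U=\{u\in G:|\pi(u)-\pi(1)|\leq m+d\}$.
Given an input $y$ of $\hat{\tau}$, the {\it view} of $g$ is the map $u\mapsto y(gu)$ on $U$.
Fix a linear order on the possible views.
The {\it rank} of $g$ is the number of states in its slice that have a smaller view.
Two states of one slice have equal ranks exactly when they have equal views.
Pairing $\hat{\tau}(y)$ with the rank defines a block map $\hat{\upsilon}$.

We claim that every window $P$ of $\hat{\upsilon}(y)$, say at $i$, is closable.
Let $y'$ be equal to $y$ on $G[i-m-d,i+m+d]$ and false elsewhere.
Then $\hat{\tau}(y')$ belongs to $X_{c}$ and extends the first component of $P$.
Let $h\in H$ stabilize $P$, and take $g$ in the slice $i$.
The states $hg$ and $g$ have the same rank, so $y(hgu)=y(gu)$ for all $u\in U$.
Since $gU=G[i-m-d,i+m+d]$, the valuation $y'$ is invariant under $h$, and so is $\hat{\tau}(y')$.
This proves the claim.
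Consequently, $\hat{\theta}\circ\hat{\upsilon}=\hat{\tau}$ and $\theta\preceq\tau$.
\end{proof}

On the lines, a formula cannot tell left from right.
We use the distance to a badly behaved state to recover a direction.

\begin{lemma}\label{l:line}
Let $F$ be $T_{2}$ or $T_{2}^{\circ}$.
Every formula unifiable in $\Log(F)$ has a finite complete set of unifiers.
\end{lemma}
\begin{proof}
Let $m$ be the degree of $\varphi$, and fix a constant solution $c$.
Suppose $(V,j)\equiv_{m}(V',j)$ and $(V,j+1)\equiv_{m}(V',j+1)$.
The {\it splice} of $V$ and $V'$ is equal to $V$ up to $j$ and to $V'$ from $j+1$ on.
By induction on $n\leq m$, each state has in the splice the $n$-type it had in the valuation it was taken from.

Call a state {\it good} if its $(m+2)$-type occurs in a member of $X_{c}$, and {\it bad} otherwise.
We claim that if $0$ is good in $V$, then $V$ can be spliced with a member of $X_{c}$ at $j=0$ or at $j=1$.
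Note that $X_{c}$ is closed under translations and reflections.
Take $V'\in X_{c}$ with $(V,0)\equiv_{m+2}(V',0)$.
If $(V,1)\equiv_{m+1}(V',1)$ or $(V,1)\equiv_{m+1}(V',-1)$, we can take $j=0$.
Otherwise, $F$ is reflexive and $(V,1)\equiv_{m+1}(V',0)$.
If now $(V,2)\equiv_{m}(V',1)$ or $(V,2)\equiv_{m}(V',-1)$, we can take $j=1$.
The remaining possibility is $(V,2)\equiv_{m}(V',0)$.
Then all three successors of $1$ have the same $m$-type in $V$.
Since $(V,1)\equiv_{m+1}(V',0)$, this is also the $m$-type of $(V',1)$, and again we can take $j=1$.

The choice of $j$ and of the member of $X_{c}$ can be made to depend only on the $(m+2)$-types of $0$, $1$ and $2$ in $V$.
Fix such a choice, and call the values of the splice at $1,2,\ldots$ the {\it cap} of this triple of types.
There are finitely many caps.
Let $l\geq2$ be such that they all have the value $c$ after the position $l$.

Given $V$, call a state {\it deep} if all states within distance $l+m$ of it are good.
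For a maximal interval $J$ of deep states, let $V_{J}$ be equal to $V$ on $J$ and to the appropriate cap, written outwards, beyond each finite endpoint.
This amounts to at most two successive splices.
The second is legitimate because the first preserves the $m$-types it relies on.
In $V_{J}$, every state has an $m$-type occurring in a member of $X_{c}$, so $V_{J}$ is a solution.
It has the value $c$ outside $B_{l}(J)$.
As in Lemma~\ref{l:group}, the sets $B_{l}(J)$ are at distance more than $2m$ from one another.
So the valuation $\Theta(V)$ equal to $V_{J}$ on each $B_{l}(J)$, and to $c$ elsewhere, is a solution.

It remains to express $\Theta$ by formulas.
A {\it slope} is a walk $u_{0},\ldots,u_{l+m}$ in which $u_{k}$ is at distance exactly $l+m+1-k$ from the set of bad states.
The slopes are precisely the walks of this length going straight outwards from an endpoint of a maximal deep interval.
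A state that is not deep lies on at most one slope.
Distances to the bad states are expressed by formulas, and the frame is symmetric.
Hence, nested diamonds express that a state is the term $u_{k}$ of a slope whose first three states have given types.
Now $\Theta$ keeps the value of a deep state, gives the $k$-th value of the cap to the term $u_{k}$ of a slope when $k\geq1$, and gives $c$ to all other states.
Thus, $\Theta=\hat{\theta}$ for a unifier $\theta$.

Let $\tau$ be a $c$-unifier.
Making an input $y$ false outside a large interval shows that every state is good in $\hat{\tau}(y)$.
Consequently, $\hat{\theta}\circ\hat{\tau}=\hat{\tau}$ and $\theta\preceq\tau$.
\end{proof}

\section{About the resulting classifications}

In this section, we put the results together and give two examples marking their limits.

\begin{proposition}\label{p:groups}
Let $G$ be a group with a finite generating set closed under inverses.
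Then $\Log(F_{G})$ is unitary if $G$ is finite, finitary if $G$ has two ends, and nullary otherwise.
\end{proposition}
\begin{proof}
By Lemmas~\ref{l:unitary} and~\ref{l:group} and Proposition~\ref{p:nullary}.
\end{proof}

For a unimodal logic $L$, let $L.\Alt_{n}$ be its extension by the usual canonical axiom saying that each state has at most $n$ successors.

\begin{proposition}\label{p:alt}
The logics $\KB.\Alt_{n}$, $\KDB.\Alt_{n}$ and $\KTB.\Alt_{n+1}$ are unitary if $n=1$, finitary if $n=2$ and nullary if $n\geq3$.
\end{proposition}
\begin{proof}
These logics are canonical, so they are determined by their connected frames.
For $n=1$, these frames have at most two states, and Lemma~\ref{l:unitary} applies.
For $n\geq3$, each logic is valid in $T_{3}$ or in $T_{3}^{\circ}$, and Proposition~\ref{p:nullary} applies.

Let $n=2$.
By Lemma~\ref{l:unitary}, none of the logics is unitary.
The connected frames of $\KTB.\Alt_{3}$ are the reflexive cycles and the finite or infinite reflexive paths.
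Those of $\KDB.\Alt_{2}$ are the irreflexive cycles and the serial paths with loops allowed only at endpoints.
By winding or folding, they are bounded morphic images of $T_{2}^{\circ}$ and of $T_{2}$, respectively.
Hence, $\KTB.\Alt_{3}=\Log(T_{2}^{\circ})$ and $\KDB.\Alt_{2}=\Log(T_{2})$, and Lemma~\ref{l:line} applies.

The logic $\KB.\Alt_{2}$ has one more connected frame, the irreflexive singleton, whose logic is unitary.
Substitutions $\sigma$ for the singleton and $\tau$ for $\KDB.\Alt_{2}$ combine into $x\mapsto(\Box\bot\wedge\sigma(x))\vee(\Diamond\top\wedge\tau(x))$.
This applies both to unifiers and to the substitutions witnessing $\preceq$.
So finite complete sets for the two logics combine into a finite complete set for $\KB.\Alt_{2}$.
\end{proof}

\begin{proposition}\label{p:examples}
The following logics are nullary:
\begin{enumerate}
\item all logics contained in $\KTB$, among them $\KD$, $\KT$, $\KB$, $\KDB$, $\KTB$, $\KG$, $\KDG$ and $\KTG$,
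\item all bimodal logics contained in the fusion of $\mathbf{S}5$ with itself,
\item all bimodal logics contained in the product $\KTB\times\KTB$,
\item the minimal tense logic.
\end{enumerate}
\end{proposition}
\begin{proof}
In each case we give a frame to which Proposition~\ref{p:nullary}$(2)$ applies.
\\
$(1)$: Take $T_{3}^{\circ}$. The Church-Rosser axiom $\Diamond\Box x\to\Box\Diamond x$ is valid in all symmetric unimodal frames, so it belongs to $\KTB$.
\\
$(2)$: Colour the vertices of the $3$-regular tree alternately black and white. Take its edges as states, with the two equivalence relations of sharing a black vertex and of sharing a white vertex. This frame has infinitely many ends.
\\
$(3)$: Take the product of two reflexive lines. It has one end, and its cycles are generated by the unit squares.
\\
$(4)$: Take the $3$-regular tree, with both relations equal to adjacency.
\end{proof}

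The first example shows that parameters can move a logic from finitary to nullary.
Its proof is the argument of~\cite{BG19}, carried out on a line.
Parameters are atoms that no substitution replaces; Lemma~\ref{l:maximal} is unaffected by them.

\begin{proposition}\label{p:parameters}
With parameters, $\KDB.\Alt_{2}$ and $\KTB.\Alt_{3}$ are nullary.
\end{proposition}
\begin{proof}
Let $\gamma_{0},\ldots,\gamma_{3}$ describe the four truth assignments to two parameters.
As in~\cite{BG19}, let $\boxplus\psi$ be $\gamma_{0}\to\Box(\gamma_{1}\to\Box(\gamma_{2}\to\Box(\gamma_{0}\to\psi)))$.
Suppose $x\to\boxplus x$ has a maximal unifier $\theta$, of degree $d$, more general than $x\mapsto\bot$.
Take $k>d$ and a new variable $y$.
Then $\rho(x)=\theta(x)\vee(\bigwedge_{i\leq k}\boxplus^{i}y\wedge\boxplus^{k+1}\bot)$ defines a unifier $\rho\preceq\theta$, so $\theta\preceq\rho$.

On the line, let $\gamma_{i\bmod3}$ hold at $i$ for $0\leq i\leq3k$, and let $\gamma_{3}$ hold elsewhere.
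When $y$ is true everywhere, $\rho(x)$ is true at $0$.
Hence, some valuation makes $\theta(x)$ true at $0$.
Another makes $\theta(x)$ false everywhere.
Use the first on $B_{d}(0)$ and the second elsewhere.
Then $\theta(x)$ is true at $0$ and false at $3k$, which contradicts the validity of $\theta(x)\to\boxplus\theta(x)$.
\end{proof}

The second example shows that Lemma~\ref{l:group} does not extend to all periodic frames with two ends.

\begin{proposition}
There is a periodic frame with two ends whose logic is nullary.
\end{proposition}
\begin{proof}
Let $W=\Z\times\{0,1,2\}$.
Let $R_{1}$ relate $(i,j)$ to $(i+1,j')$ when $j,j'\leq1$ or $j=j'=2$.
Let $R_{2}$ be its converse, and let $R_{3}$ relate all states with the same first coordinate.
For any one $i$, exchanging the {\it twins} $(i,0)$ and $(i,1)$ is an automorphism.
Write $s(\psi)$ for $\Diamond_{1}\psi\wedge\Diamond_{1}\neg\psi$, and let $\varphi$ be $x\to\Box_{1}x\vee s(z)$.

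Suppose $\varphi$ has a maximal unifier $\theta$, of degree $d$, more general than $x,z\mapsto\bot$.
For a new variable $y$, put
$$\rho(z)=\theta(z)\vee(y\wedge\Box_{2}\neg\theta(x)),\qquad\rho(x)=\theta(x)\vee\bigvee_{k\leq d}\Diamond_{1}^{k}\bigl(\Diamond_{1}y\wedge s(\rho(z))\bigr).$$
The value of $z$ is unchanged at the $R_{1}$-successors of states satisfying $\theta(x)$, and each new disjunct of $\rho(x)$ has the same truth value at twins.
Hence, $\rho$ is a unifier.
Replacing $y$ by $\bot$ gives $\rho\preceq\theta$, so $\theta\preceq\rho$.

Some valuation $V_{0}$, defined by variable-free formulas, makes $\theta(x)$ and $\theta(z)$ false everywhere.
Extend it by making $y$ true only at $(d+1,0)$.
Then $\rho(x)$ is true at $(0,0)$.
Since $\theta\preceq\rho$, there is a valuation $V$ that makes $\theta(x)$ true at $(0,0)$ and satisfies $V(i,0)=V(i,1)$ for all $i\neq d+1$.

For $|i|\leq d$, put $V'(i,2)=V(i,0)$ and $V'(i,0)=V'(i,1)=V(i,2)$.
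Let $V'$ agree with $V_{0}$ elsewhere.
Then $(V',(0,2))\equiv_{d}(V,(0,0))$, so $V'$ makes $\theta(x)$ true at $(0,2)$.
Each $(i,2)$ has a single $R_{1}$-successor, so $\theta(\varphi)$ forces $\theta(x)$ to be true at $(i,2)$ for all $i\geq0$.
But $\theta(x)$ is false there for $i>2d$: a contradiction.
\end{proof}

\section{Conclusion}

With parameters, a long path is enough to make a symmetric logic such as $\KTB.\Alt_{3}$ nullary, because a unifier cannot alter the markings along the path.
Without parameters, the markings belong to the solution, and on a line a unifier can close them off within a bounded distance.
In this paper, we have shown that closing off fails, for a suitable local constraint, in every infinite periodic frame that does not have two ends.
This determines the elementary unification type of the logic of every finitely generated group and of all the logics $\KB.\Alt_{n}$, $\KDB.\Alt_{n}$ and $\KTB.\Alt_{n+1}$.
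It also removes the parameters from the result of Balbiani and Gencer~\cite{BG19} and gives the elementary type of the Church-Rosser logics they asked about.
\\
\\
Some questions remain.
We do not know whether the hypothesis of short cycles can be dropped from Proposition~\ref{p:nullary}$(2)$; without it, we have proved nullariness for one-ended frames only for the logic of the frame itself.
We do not know which two-ended periodic frames have a finitary logic, even among the vertex-transitive graphs.
More generally, it remains to describe the extensions of $\KB$ whose elementary unification is finitary.

\end{document}
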